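# Fading Undoes the Privacy of Over-the-Air Aggregation: An Exponential Separation for Analog Federated ADMM on Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog federated ADMM (A-FADMM) lets $N$ workers transmit at once without channel inversion, and the resulting fading perturbations are credited with protecting their data. We show that, for strongly convex least squares, time-varying fading has the opposite effect. We assume a noisy uplink, an error-free downlink, a fixed condition number and penalty, and a dimension $d$ polynomially related to $N$.

If the effective gains are constant in time, as under exact channel inversion, then $K$ iterations reveal only $O(d^2\log^3(NK))$ nats in total about independent workers. Under Rayleigh block fading with any fixed coherence time of at least two iterations, a passive server recovers every worker's Hessian from polynomially many iterations, up to relabeling and to any fixed relative error. It needs only the aggregate channel gains. This result assumes independently and uniformly rotated Hessians with non-degenerate spectra, and a run that does not blow up. We prove the last condition when the penalty exceeds a constant. With channel inversion, the same task needs more than $\exp(N^{1/4})$ iterations. For arbitrary Hessians, quasi-polynomially many iterations of a stable run reveal all columns of all inverse Hessians to any fixed accuracy, though not which columns belong together.

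## I. Introduction

In over-the-air federated learning, the parameter server (PS) receives a superposition of the workers' updates and never a single update. Elgabli, Park, Ben Issaid and Bennis [1] built on this in A-FADMM, which uses the channel gains as ADMM penalty weights instead of inverting them. Since the PS does not know the individual gains, fading appears to add a second layer of protection.

The privacy argument in [1] counts the equations and unknowns of each iteration. It leaves open what the PS can infer statistically from a whole run, and whether fading makes that inference harder or easier. We answer these questions for least squares, the convex task studied in [1]. A worker's Hessian is then the regularized Gram matrix of its private features.

Existing guarantees for wireless aggregation rely on additive noise [2]–[4], and their bounds against a curious server accumulate over the rounds. The closest result to our upper bound on leakage is that of Elkordy *et al.* [5]. They bound the mutual information per worker under secure aggregation by a quantity proportional to the number of rounds divided by $N$. Known attacks on aggregation use side information on who participated [6], [7], a server that sends inconsistent models [8], or the structure of a fully connected layer [9]. In our setting every worker always participates, the PS follows the protocol, and it receives no report from any individual worker.

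The contributions are as follows. All of them use the assumptions of Section II.

- **Constant gains hide the workers.** The total leakage about independent workers is polylogarithmic in the number of iterations. This holds even if the PS knows all gains and broadcasts arbitrary models of polynomial size (Theorem 2).
- **Fading exposes them.** For randomly rotated Hessians with non-degenerate spectra, polynomially many iterations of a stable run determine every Hessian to any fixed relative error. They also give a polynomial-time membership test (Theorem 3). For arbitrary Hessians, a columnwise statement holds after quasi-polynomially many iterations (Theorem 4).
- **The separation is unconditional for large constant penalties.** We prove that A-FADMM is stable under fading in that regime (Theorem 1). This gives polynomial against $\exp(N^{1/4})$ iterations on the same problem (Corollary 1).

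The attack rests on three observations. A-FADMM freezes the local models when the channel changes, so the PS measures one quantity twice and obtains a known noise probe. The workers respond to this probe through independent channels, so their cumulants add. Finally, Rayleigh power gains form an exponential family, so the aggregate gain lets the PS extrapolate to a vanishing penalty, where the response is simple.

Several tools are borrowed. Cumulant additivity is the basis of independent component analysis [10], and reweighted cumulants appear in [11]. Hermite cross-moments are used in [12], and contractions of flattened tensors in [13]. The low numerical rank of moment sequences, which underlies Theorem 2, is studied in [14].

Section II describes the model. Section III treats stability and Section IV privacy. Section V discusses the limits of the results, which are asymptotic and are not accompanied by experiments.

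## II. Analog Federated ADMM

### A. Problem Formulation

The workers minimize $\sum_n f_n$ over $\mathbb R^d$, where
$$f_n(\theta)=\tfrac12\theta^\top A_n\theta-g_n^\top\theta,\qquad I\preceq A_n\preceq LI .$$
Write $B_n=A_n^{-1}$, and let $\theta^\star$ be the minimizer. The *record* of worker $n$ is $\mathcal D_n=(A_n,g_n,\mu_n^0)$, where $\mu_n^0$ is its initial dual variable. The records are independent of the channels and the noise. The initial global model $\Theta^0$ is fixed.

We fix $L\ge1$, a penalty $\rho>0$, a coherence time $T\ge2$ and an exponent $a\ge1$, and let $N\to\infty$. With $\sigma$ denoting the noise level, we assume
$$d,\ \sigma,\ \sigma^{-1},\ \|\Theta^0\|,\ \|g_n\|,\ \|\mu_n^0\|\ \le N^a .$$
The positive constants $C,c$ may change between occurrences. They depend only on $L,\rho,T,a$, and on the parameters $\beta,\varepsilon$ where these appear. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the admissible data. Unmarked norms are Euclidean or operator norms.

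### B. Primal, Dual, and Global Model Updates

Let $W_n^k=\rho\operatorname{diag}(|h_{n,1}^k|^2,\dots,|h_{n,d}^k|^2)$ and $S^k=\sum_nW_n^k$. In terms of the real dual variables $\mu_{n,i}=\lambda_{n,i}^*h_{n,i}$ of [1], the updates are
$$\nabla f_n(\theta_n^{k+1})+\mu_n^k+W_n^{k+1}(\theta_n^{k+1}-\Theta^k)=0,\tag{1}$$
$$S^{k+1}\Theta^{k+1}=\sum_n\big(W_n^{k+1}\theta_n^{k+1}+\mu_n^k\big)+\xi^{k+1},\tag{2}$$
$$\mu_n^{k+1}=\mu_n^k+W_n^{k+1}(\theta_n^{k+1}-\Theta^{k+1}).\tag{3}$$
The right side of (2) is the received signal, with independent noise $\xi^k\sim\mathcal N(0,\sigma^2I)$. As in the experiments of [1], the downlink is error-free. The transmit scaling is fixed, so there are no power-control reports.

### C. Time-varying and Constant Channels

We compare two models.

- **Fading.** Time is divided into blocks of $T$ iterations. The gains $|h_{n,i}|^2$ are exponential with mean one, constant within a block, and independent across workers, subcarriers and blocks. At the first iteration of each block after the first, the worker follows the rule of [1]: it sets $\theta_n^{k+1}=\theta_n^k$ and solves (1) for $\mu_n^k$. At all other iterations it solves (1) for $\theta_n^{k+1}$.
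- **Constant gains.** Here $W_n^k=W_n\succ0$ is deterministic, and (1) is always solved for $\theta_n^{k+1}$. This covers a static channel. It also covers exact channel inversion, for which $W_n=\rho I$.

### D. Information at the Server

Let $\bar\Theta^k=2\Theta^k-\Theta^{k-1}$. By (1), the received signal at iteration $k$ is $S^k\Theta^{k-1}-y^k$, where
$$y^k=\sum_n\nabla f_n(\theta_n^k)-\xi^k,\qquad\text{so that}\qquad \Theta^k=\Theta^{k-1}-(S^k)^{-1}y^k.\tag{4}$$
As in [1], the PS knows $S^k$. Its *view* is therefore $\mathcal V_K=(S^k,y^k)_{k\le K}$. It also knows $\Theta^0$, $\sigma$, the fixed constants, and $N$, which it can read from the mean of $S^k$.

Equations (1) and (3) give $\mu_n^k=-\nabla f_n(\theta_n^k)-W_n^k(\Theta^k-\Theta^{k-1})$. Hence, for $k\ge2$,
$$\theta_n^{k}=R_n^{k}\theta_n^{k-1}+(I-R_n^{k})\bar\Theta^{k-1},\tag{5}$$
where $R_n^k=I$ at a channel change and $R_n^k=(A_n+W_n^k)^{-1}A_n$ otherwise. With $\Pi_n^{k,s}=R_n^k\cdots R_n^{s+1}$ and $\Pi_n^{k,k}=I$,
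$$\theta_n^k=\Pi_n^{k,1}\theta_n^1+\sum_{s=2}^k\Pi_n^{k,s}(I-R_n^s)\bar\Theta^{s-1},\qquad \|\theta_n^1\|\le CN^a.\tag{6}$$
Equations (5) and (6) hold whatever the PS broadcasts.

A tilde denotes conjugation by $A_n^{1/2}$. The matrix $\tilde R_n^k=A_n^{1/2}R_n^kA_n^{-1/2}$ is symmetric with spectrum in $(0,1]$. Away from channel changes,
$$A_n(I-R_n)=(B_n+W_n^{-1})^{-1}=W_n-W_n(A_n+W_n)^{-1}W_n.\tag{7}$$

## III. Stability Analysis

Call a run of $K$ iterations *stable* if
$$\frac1K\sum_{k=1}^K\|\Theta^k\|\le N^{3a}.$$
The PS can check this condition. It is weak, since $\|\theta^\star\|\le N^a$ and $a$ may be any large constant. By Markov's inequality, it holds w.h.p. whenever $\sup_k\mathbb E\|\Theta^k\|\le N^{2a}$.

Let $q=1-L^{-1}\mathbb E[\rho\omega/(1+\rho\omega)]$, where $\omega$ is exponential with mean one.

**Lemma 1.** *Under fading, let $K\le\exp(N^{1/5})$. W.h.p. the following hold for all $k\le K$.*

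*(a) $\|S^k/(N\rho)-I\|\le N^{-1/4}$ and $\|\xi^k\|\le N^{2a}$.*

*(b) $\|\tilde\Pi_n^{k,s}\|\le q^{(k-s)/(8T)}$ for all $n$ and all $s\ge1$ with $k-s\ge TN^{1/4}$.*

*(c) The matrices $H^{k,s}=\frac1N\sum_nA_n\Pi_n^{k,s}(I-2R_n^s)$ satisfy $\sum_{s=2}^k\|H^{k,s}\|\le C_1LT/(1-q)$, where $C_1$ is absolute.*

The proof is in Appendix A. Part (c) bounds the workers' average lag behind the global model, independently of the dimension. Appendix B uses it to prove the following.

**Theorem 1.** *There is an absolute constant $C_0$ such that, under fading, if $\rho\ge C_0L^3T$ and $K\le\exp(N^{1/5})$, then the run is stable w.h.p.*

## IV. Privacy Analysis

### A. Constant Gains

**Theorem 2.** *Suppose the gains are constant and the records are independent. The PS may know all gains. It may choose each broadcast as any randomized function of its past observations, subject to $\mathbb E\|\Theta^k\|^2\le D^2$ for $k\le K$, where $D\ge1$. Then*
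$$\sum_{n=1}^NI(\mathcal D_n;\mathcal V_K)\le Cd^2\log^3(NKD).$$
*If the PS follows the protocol and the diagonal entries of all $W_n$ lie in $[N^{-3a},N^{3a}]$, one may take $D=N^CK$.*

*Proof.* Include the PS's own randomness in its view. Put $M_t=\sum_nA_nR_n^t$ and $m_t=\sum_nA_nR_n^t\theta_n^1$, where $R_n^t$ now denotes the $t$-th power of the constant matrix $R_n$. By (6),
$$y^k=-\sum_ng_n+m_{k-1}+\sum_{t=0}^{k-2}(M_t-M_{t+1})\bar\Theta^{k-1-t}-\xi^k.\tag{8}$$
Diagonalizing each $\tilde R_n$ shows that every entry of $M_t$ and $m_t$ has the form $\varphi(t)=\sum_l\alpha_lr_l^t$, with $r_l\in(0,1]$ and $\sum_l|\alpha_l|\le V:=N^C$. Thus $\varphi$ is analytic and bounded by $V$ on $\operatorname{Re}t>0$.

On the interval $[2^h,2^{h+1}]$, expand $\varphi$ in powers of $(t-t_0)/t_0$, where $t_0$ is the midpoint. This variable has modulus at most $1/3$, and Cauchy's estimate bounds the coefficients by $V$. Keeping $O(\log(V/\delta))$ coefficients, rounded to multiples of $\delta$, gives error at most $2\delta$.

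Do this on the $O(\log 2K)$ dyadic intervals that cover $[1,K]$. Also round $M_0$, $m_0$ and $\sum_ng_n$. The resulting list $\mathcal Q$ is a function of the records, with entropy at most $Cd^2\log(2K)\log^2(V/\delta)$.

Compare the true view with the view generated by (8) with the coefficients described by $\mathcal Q$. Given the same past, the conditional means of $y^k$ differ by at most $Cd\delta(1+\sum_{s<K}\|\Theta^s\|)$. By the chain rule, the expected relative entropy between the two views is at most $CK^3d^2\delta^2D^2/\sigma^2$. This is at most one for $\delta=(NKD)^{-C}$. The comparison law depends only on $\mathcal Q$, so $I(\mathcal D_1,\dots,\mathcal D_N;\mathcal V_K\mid\mathcal Q)\le1$. Independence of the records now gives
$$\sum_nI(\mathcal D_n;\mathcal V_K)\le I(\mathcal D_1,\dots,\mathcal D_N;\mathcal V_K)\le H(\mathcal Q)+1.$$

For the last claim we use the Douglas–Rachford form of ADMM [15]. Let $s_n^k=\theta_n^k+W_n^{-1}\mu_n^{k-1}$, and let $J_n$ be the proximal map of $f_n$ in the $W_n$-norm. Then
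$$\Theta^k=S^{-1}\Big(\sum_nW_ns_n^k+\xi^k\Big),\qquad s_n^{k+1}=\tfrac12s_n^k+\tfrac12(2J_n-I)(2\Theta^k-s_n^k).$$
Without noise, this map is nonexpansive in $\|s\|_W^2=\sum_ns_n^\top W_ns_n$ and fixes $s_n^\star=\theta^\star-W_n^{-1}\nabla f_n(\theta^\star)$. Therefore
$$\|s^{k+1}-s^\star\|_W\le\|s^k-s^\star\|_W+\|S^{-1/2}\xi^k\|.$$
Summing over $k$ gives $(\mathbb E\|\Theta^k\|^2)^{1/2}\le N^CK$. ∎

### B. What Fading Reveals

Fix the records and a coordinate $i$. For one fading block, define
$$Y=\sum_nW_n(A_n+W_n)^{-1}W_ne_i,\qquad\Gamma=\operatorname{tr}S.$$
The PS sees $\Gamma$ but not $Y$. It can nevertheless estimate their joint moments.

**Lemma 2.** *Let $p\ge1$ and $N^{Cp}\le K\le\exp(N^{1/5})$. Under fading, the PS can compute estimates of $\mathbb E[Y^\alpha\Gamma^r]$ for all $i$ and all multi-indices with $|\alpha|+r\le p$. W.h.p., either the run is unstable or all errors are at most $K^{-1/5}$.*

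The proof is in Appendix C. The next lemma converts these moments into a sum of nearly rank-one tensors, one for each worker.

**Lemma 3.** *Let $j\ge1$, $\delta\in(0,1)$ and $m=\lceil Cj^2(j\log 2j+\log(1/\delta))^2\rceil$. For each $i$ there is a map $\Psi$ from $\{A:I\preceq A\preceq LI\}$ to the symmetric tensors of order $j$ with the following properties.*

*(a) $\|\Psi(A)-(A^{-1}e_i)^{\otimes j}\|_F\le\delta$.*

*(b) $\Psi(PAP^\top)=P^{\otimes j}\Psi(A)$ for every signed permutation matrix $P$ with $Pe_i=e_i$.*

*(c) If $K\ge N^{Cm}$, an explicit formula converts any $K^{-1/5}$-accurate estimates of the moments of order at most $m+j$ into an estimate of $\sum_n\Psi(A_n)$ with Frobenius error at most $\delta$.*

The proof is in Appendix D. The degree $m$ depends on neither $N$ nor $d$, which is what makes a polynomial attack possible.

### C. Reconstruction

**Definition 1.** The Hessians are *$\beta$-isotropic* if $A_n=O_n\Lambda_nO_n^\top$, where the $O_n$ are independent uniform rotations, the $\Lambda_n$ are fixed diagonal matrices, and
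$$\tfrac1d\operatorname{tr}B_n^2-\big(\tfrac1d\operatorname{tr}B_n\big)^2\ge\beta^2\quad\text{for all }n.$$

The PS need not know the $\Lambda_n$. An example is ridge regression with $d/2$ random orthonormal feature vectors per worker, for which $L=2$ and $\beta=1/4$.

We use the following concentration inequality [16, Thm. 5.17]. If $F$ is $\ell$-Lipschitz on $SO(d)^N$ for the $\ell_2$-sum of the Frobenius metrics, then, for an absolute $c_0>0$,
$$\mathbb P(|F-\mathbb EF|\ge x)\le2\exp(-c_0dx^2/\ell^2).\tag{9}$$
For $F\ge0$ it follows that $\mathbb EF=(\mathbb EF^2)^{1/2}-O(\ell/\sqrt d)$. The law of $A_n$ is the same whether $O_n$ is uniform on $SO(d)$ or on $O(d)$.

**Theorem 3.** *Fix $\beta,\varepsilon\in(0,1)$. Assume fading, $\beta$-isotropic Hessians and $N\le d^a$. There is a constant $C$ such that, for $K=\lceil N^C\rceil$, w.h.p. either the run is unstable or both statements below hold.*

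*(i) The PS outputs matrices $\hat A_1,\dots,\hat A_N$ such that, for some permutation $\pi$,*
$$\|\hat A_{\pi(n)}-A_n\|_F\le\varepsilon\|A_n\|_F\quad\text{for all }n.$$

*(ii) A polynomial-time test based on $\mathcal V_K$ accepts every $A_n$ and rejects an independently drawn $\beta$-isotropic candidate.*

*Proof.* Let $t=\lceil14a\rceil+2$. Apply Lemmas 2 and 3 with $j=2t+1$ and a small constant $\delta$, to be chosen below. Then $m$ is constant, so a polynomial $K$ suffices.

*Step 1: geometry of the columns.* Fix $i$. Let $b_n=B_ne_i$, and let $b_n^\circ$ be $b_n$ with its $i$-th entry set to zero. Then $\|b_n\|\le1$, and the direction of $b_n^\circ$ is uniform in $e_i^\perp$. By rotation invariance, the off-diagonal entries of $B_n$ have mean zero and variance
$$\frac{\operatorname{tr}B_n^2-(\operatorname{tr}B_n)^2/d}{(d-1)(d+2)}\ge\frac{\beta^2}{2d}.\tag{10}$$
By (9), (10) and a union bound, w.h.p. for all $i$ and all $n\ne n'$,
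$$\|b_n^\circ\|\ge\beta/2,\qquad\|b_n^\circ\|_\infty\le d^{-1/4},\qquad|\langle b_n^\circ,b_{n'}\rangle|\le d^{-1/4}.\tag{11}$$

*Step 2: the workers' errors do not accumulate.* Let $\mathcal I$ be the set of ordered $t$-tuples of distinct coordinates other than $i$. For $u\in\mathbb R^d$, define the symmetric $\mathcal I\times\mathcal I$ matrices
$$M_n(u)_{I,J}=\sum_lu_l\Psi(A_n)_{l,I,J},\qquad\Sigma_n=\sum_lM_n(e_l)^2.$$
Lemma 3(a) gives $\operatorname{tr}\Sigma_n\le4$. By Lemma 3(b), $\mathbb E\Sigma_n$ is invariant under signed permutations that fix $e_i$. Sign changes make its $(I,J)$ entry vanish unless $I$ and $J$ have the same elements. Permutations make the remaining $\binom{d-1}t$ diagonal blocks have equal traces. Hence $\|\mathbb E\Sigma_n\|\le4/\binom{d-1}t$, and by independence
$$\mathbb E\operatorname{tr}(\Sigma_n\Sigma_{n'})\le16\Big/\binom{d-1}t\qquad(n\ne n').$$
For unit $u$, Cauchy–Schwarz gives $\|M_n(u)M_{n'}(u)\|_F^2\le\operatorname{tr}(\Sigma_n\Sigma_{n'})$. Since $dN^{14}/\binom{d-1}t\to0$, Markov's inequality shows that w.h.p.
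$$\|M_n(u)M_{n'}(u)\|\le N^{-6}\quad\text{for all }i,\ n\ne n',\ \|u\|=1.$$

Let $\lambda^+(M)$ be the positive part of the top eigenvalue of $M$, and let $\lambda=\max_n\lambda^+(M_n(u))\le2$. Let $P_n$ project onto the eigenspaces of $M_n(u)$ whose eigenvalues exceed $N^{-2}$ in modulus. Then $\|P_nP_{n'}\|\le N^{-2}$. The norm of $\sum_nP_n$ equals that of the block matrix $[P_nP_{n'}]$, so it is at most $1+1/N$. Therefore
$$\sum_nM_n(u)\preceq\lambda\sum_nP_n+N^{-1}I\preceq(\lambda+3/N)I.$$
Conversely, if $\lambda>N^{-2}$, a unit eigenvector $x$ attaining $\lambda$ satisfies $\|M_{n'}(u)x\|\le N^{-4}$ for every other worker. In all cases,
$$\Big|\lambda^+\Big(\sum_nM_n(u)\Big)-\max_n\lambda^+(M_n(u))\Big|\le3/N.\tag{12}$$

*Step 3: recovering the columns.* Let $x_n$ be the restriction of $b_n^{\otimes t}$ to $\mathcal I$. By (11), $\|x_n\|^2=\|b_n^\circ\|^{2t}+o(1)$. Also $\|M_n(u)-\langle u,b_n\rangle x_nx_n^\top\|\le\delta$.

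Put $v_n=\|b_n^\circ\|^{2t}b_n$. Let $h(u)$ be $\lambda^+$ of the PS's estimate of $\sum_nM_n(u)$. By (12),
$$\big|h(u)-\max\{0,\langle u,v_1\rangle,\dots,\langle u,v_N\rangle\}\big|\le3\delta\quad\text{for all unit }u.\tag{13}$$
So $h$ approximates the support function of $\mathcal P=\operatorname{conv}\{0,v_1,\dots,v_N\}$. The PS picks any $N$ vectors $v_n'$ that satisfy (13) in place of the $v_n$. Their polytope is within Hausdorff distance $6\delta$ of $\mathcal P$.

Let $\gamma=(\beta/2)^{2t+1}$ and $u=b_n^\circ/\|b_n^\circ\|$. By (11), $\langle u,v_n\rangle\ge\gamma$, while $\langle u,v_{n'}\rangle\le\gamma/2$ for $n'\ne n$. If $6\delta<\gamma$, some chosen vector $v'$ has $\langle u,v'\rangle\ge\langle u,v_n\rangle-6\delta$. It lies within $6\delta$ of a point of $\mathcal P$, and that point must put weight at least $1-24\delta/\gamma$ on $v_n$. Hence $\|v'-v_n\|\le54\delta/\gamma$.

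The $v_n$ are $\gamma/2$-separated, so for small $\delta$ this matches the two lists one to one. The map $v\mapsto v/\|v^\circ\|^{2t/(2t+1)}$ sends $v_n$ to $b_n$ and is $C$-Lipschitz on $\{\|v\|\le2,\ \|v^\circ\|\ge\gamma/2\}$. Thus, for any constant $\varepsilon_1>0$, a constant $\delta$ gives an unlabeled list of the $N$ columns $B_ne_i$, each within $\varepsilon_1$, for every $i$.

For (ii), form $u$ in the same way from the first column of the candidate's inverse, and accept if $h(u)\ge\gamma/2$. By (13), a member has $h(u)\ge\gamma-3\delta$. An independent candidate has $h(u)\le3\delta+o(1)$ w.h.p. The test needs only moments of constant order and one eigenvalue of a matrix of polynomial size.

*Step 4: grouping the columns.* For a labeling $\nu:[d]\to[N]$, let $X_\nu$ have $i$-th column $B_{\nu(i)}e_i$. Let $p_\nu$ count the ordered pairs $(i,l)$ with $\nu(i)\ne\nu(l)$. The function $F_\nu=\|X_\nu-X_\nu^\top\|_F$ is $4$-Lipschitz in the rotations, and (10) gives $\mathbb EF_\nu^2\ge\beta^2p_\nu/d$. By (9) and a union bound over the $N^d$ labelings, w.h.p.
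$$F_\nu\ge\beta\sqrt{p_\nu/d}-C\sqrt{\log N}\quad\text{for all }\nu.\tag{14}$$

The PS partitions its estimated columns into $N$ matrices $\hat X$, each with one column from every list and with $\|\hat X-\hat X^\top\|_F\le2\varepsilon_1\sqrt d$. The correct partition qualifies.

In any qualifying partition, the labeling of each matrix has $F_\nu\le4\varepsilon_1\sqrt d$. By (14), $p_\nu\le25\varepsilon_1^2d^2/\beta^2$. So all but $25\varepsilon_1^2d/\beta^2$ of its columns come from one worker $n$, and
$$\|\hat X-B_n\|_F\le11\varepsilon_1\sqrt d/\beta.$$
Take $\varepsilon_1=\varepsilon\beta/(11L^2)$. Each matrix then uses more than half of its worker's columns, so different matrices correspond to different workers.

Finally, project $\hat X$ onto the convex set $\{L^{-1}I\preceq X\preceq I\}$ and invert it. The result is within $\varepsilon\sqrt d\le\varepsilon\|A_n\|_F$ of $A_n$. ∎

The randomness assumption can be removed at a quasi-polynomial cost.

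**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Assume fading and arbitrary records, and let $K=\lceil\exp(C\log^7N)\rceil$. W.h.p., either the run is unstable or the PS outputs, for every $i$, a set of $N$ vectors within Hausdorff distance $\varepsilon$ of $\{B_1e_i,\dots,B_Ne_i\}$.*

*Proof.* Let $t=\lceil4\varepsilon^{-2}\log2N\rceil$ and $\delta=(8N)^{-1}(2+\sqrt d)^{-t}$. Apply Lemma 3 for all $j\le2t$. Here $m=O(\log^6N)$, so a single application of Lemma 2 supplies all the moments. The PS obtains each $\sum_nb_n^{\otimes j}$ within $2N\delta$. It outputs any $b_1',\dots,b_N'$ in the unit ball whose power sums fit the estimates to that accuracy.

Let $b$ belong to either list, and put $\varphi(x)=(1-\|x-b\|^2/4)^t$. This polynomial is nonnegative on the unit ball. The Frobenius norms of its coefficient tensors sum to at most $(2+\sqrt d)^t$. Hence
$$\Big|\sum_n\varphi(b_n)-\sum_n\varphi(b_n')\Big|\le\tfrac12.$$
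Since $\varphi(b)=1$, the other list contains an $x$ with $\varphi(x)\ge1/(2N)$. This forces $\|x-b\|\le\varepsilon$. ∎

Grouping the columns is impossible without some assumption. If all $A_n$ are diagonal, permuting one coordinate of the records among the workers leaves the law of the view unchanged.

### D. The Separation

**Corollary 1.** *Let the records be i.i.d. with $\beta$-isotropic Hessians. Assume $N\le d^a$, $\rho\ge C_0L^3T$ and $\varepsilon\le\beta/(2L)$.*

- *Under fading, $\lceil N^C\rceil$ iterations suffice w.h.p. to recover all Hessians to relative Frobenius error $\varepsilon$, up to relabeling, and to test membership.*
- *Under exact channel inversion, let $K\le\exp(N^{1/4})$. A list of $N$ matrices computed from $\mathcal V_K$ contains such an approximation of a given worker's Hessian with probability $o(1)$. If also $d\le N^{1/3}$ and $K\le\exp(N^{1/10})$, every membership test has advantage $o(1)$.*

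*Proof.* The first claim combines Theorems 1 and 3.

For the second, Theorem 2 and symmetry give $I(A_n;\mathcal V_K)\le Cd^2N^{-1/4}$. For fixed $X$, the function $\|A_n-X\|_F$ is $2L$-Lipschitz in $O_n$. Its second moment is at least $\beta^2d$, because $\mathbb EA_n$ is a multiple of $I$ and the eigenvalues of $A_n$ have at least the variance of those of $B_n$. By (9), it is at most $\beta\sqrt d/2$ with probability at most $2e^{-cd^2}$.

Since $\varepsilon\|A_n\|_F\le\beta\sqrt d/2$, a list independent of $A_n$ succeeds with probability at most $p_0=2Ne^{-cd^2}$. By data processing, the actual success probability $p$ satisfies $p\log(1/p_0)\le I(A_n;\mathcal V_K)+\log2$. Thus $p=o(1)$.

Under the additional assumptions, $I(A_n;\mathcal V_K)\le CN^{-1/30}$. Pinsker's inequality then shows that $(A_n,\mathcal V_K)$ is within $o(1)$ of an independent pair in total variation. ∎

## V. Conclusion

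For least squares, superposition with constant gains hides a typical worker for a number of iterations exponential in a power of $N$. The independent channel variations of A-FADMM reduce this to a polynomial for isotropic data. The result has three limits.

- **Cost of the attack.** The exponent in Theorem 3 is large, and the required run is much longer than ordinary training. Full reconstruction uses exhaustive search. Only the membership test is shown to run in polynomial time.
- **What is recovered.** We recover the Hessians, but not the linear terms $g_n$ or the local trajectories. The non-uniqueness statements of [1] are therefore not contradicted. The results show that such statements do not imply privacy of the data.
- **Other protocols.** Truncated channel inversion has time-varying effective gains and is not covered by Theorem 2. We also do not treat downlink noise, adaptive power control or non-quadratic losses.

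## VI. Appendices

### A. Proof of Lemma 1

By Gamma and Gaussian tail bounds, each coordinate of $S^k$ violates (a) with probability at most $2e^{-c\sqrt N}$, and each coordinate of $\xi^k$ exceeds $\sigma\sqrt N$ in modulus with probability at most $2e^{-N/2}$. A union bound proves (a).

By (7) and $B_n\preceq I$, away from channel changes,
$$I-\tilde R_n\succeq B_n^{1/2}(I+W_n^{-1})^{-1}B_n^{1/2}.$$
Hence $\mathbb E\tilde R_n\preceq qI$. A complete block contributes the $(T-1)$-th power of $\tilde R_n$, and the square of this power is at most $\tilde R_n$. A product $\Pi'$ over $\nu$ complete blocks therefore satisfies $\mathbb E\|\Pi'v\|^2\le q^\nu\|v\|^2$ for each fixed $v$.

The interval $(s,k]$ contains $\nu\ge(k-s)/T-2$ complete blocks. All other factors, including $I-2\tilde R_n^s$, have norm at most one and are independent of these blocks. Thus
$$\mathbb E\|\tilde\Pi_n^{k,s}\|^2\le dq^\nu,\qquad\|\mathbb EH^{k,s}\|\le Lq^{\nu/2}.$$
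If $k-s\ge TN^{1/4}$, then $\nu\ge(k-s)/(2T)$. Markov's inequality gives $\|\tilde\Pi_n^{k,s}\|\le q^{\nu/4}$ except with probability $dq^{\nu/2}\le de^{-cN^{1/4}}$. A union bound over the at most $NK^2$ triples $(n,k,s)$ proves (b).

The matrix $H^{k,s}$ is an average of $N$ independent matrices of norm at most $L$. For such an average, the matrix Bernstein inequality [17, Thm. 1.6] gives
$$\mathbb P\big(\|H^{k,s}-\mathbb EH^{k,s}\|\ge Lx\big)\le2de^{-Nx^2/10}\qquad(0<x\le1).$$
Use this with $x=N^{-1/4}$ for $k-s<TN^{1/4}$, and use (b) for longer lags. The deviations sum to $O(LT)$, and the geometric terms sum to $O(LT/(1-q))$. This proves (c). ∎

### B. Proof of Theorem 1

Work on the event of Lemma 1. For $\rho\ge1$ we have $1-q\ge1/(2eL)$, so the sum in (c) is at most $\kappa=2eC_1L^2T$.

Put $z^k=\Theta^k-\theta^\star$, $\Delta^k=z^k-z^{k-1}$, $r_n^k=\theta_n^k-\Theta^{k-1}$ and $\bar A=\frac1N\sum_nA_n$. By (5), $r_n^k=R_n^kr_n^{k-1}+(I-2R_n^k)\Delta^{k-1}$. Then (4) gives
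$$\Delta^k=-N(S^k)^{-1}(\bar Az^{k-1}+\epsilon^k),$$
where
$$\epsilon^k=\sum_{s=2}^kH^{k,s}\Delta^{s-1}+\frac1N\Big(\sum_nA_n\Pi_n^{k,1}r_n^1-\xi^k\Big).$$
For $\rho\ge L$ and large $N$, part (a) implies $\|N(S^k)^{-1}\|\le2/\rho$ and $\|I-N(S^k)^{-1}\bar A\|\le1-1/(2\rho)$.

Let $Z,\Delta,E$ be the maxima of $\|z^k\|,\|\Delta^k\|,\|\epsilon^k\|$ over $k\le K$. Then
$$Z\le\|z^0\|+4E,\qquad\Delta\le\frac2\rho(LZ+E),\qquad E\le\kappa\Delta+CN^{2a}.$$
If $\rho\ge20L\kappa$, these give $E\le E/2+CN^{2a}$. Hence $\|\Theta^k\|\le CN^{2a}\le N^{3a}$ for all $k\le K$. ∎

### C. Proof of Lemma 2

*The probe.* Consider the block boundaries $k\in\{2T,4T,\dots\}$ with $k+2\le K$. Let $\mathcal F_k$ be generated by the gains up to time $k$ and the noise up to time $k-1$. It determines $\Theta^{k-1}$ and all $\theta_n^k$.

Since $\theta_n^{k+1}=\theta_n^k$, the PS observes
$$\eta:=\frac{y^k-y^{k+1}}{\sigma\sqrt2}=\frac{\xi^{k+1}-\xi^k}{\sigma\sqrt2}\sim\mathcal N(0,I).$$
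This vector is independent of the collection formed by $\mathcal F_k$, the new gains, $\bar y=(y^k+y^{k+1})/2$ and $\xi^{k+2}$.

Write $S=S^{k+1}$ and $S^-=S^k$. By (4),
$$\bar\Theta^{k+1}=\Theta^{k-1}-\big((S^-)^{-1}+2S^{-1}\big)\bar y+\tfrac\sigma{\sqrt2}\big(2S^{-1}-(S^-)^{-1}\big)\eta.$$
Because $T\ge2$, the channel does not change at $k+2$. So (5) gives
$$y^{k+2}=\sum_n\nabla f_n(\theta_n^k)+\sum_nA_n(I-R_n^{k+2})(\bar\Theta^{k+1}-\theta_n^k)-\xi^{k+2}.$$
Let $\phi=\frac\sigma{\sqrt2}(2/S_{ii}-1/S_{ii}^-)$. By (7), the observable vector $V=S_{ii}\eta_ie_i-y^{k+2}/\phi$ equals $\eta_iY+U$. Here $Y$ belongs to the new block, and $\eta_i$ is independent of $U$, the new gains and $\mathcal F_k$ jointly.

Let $\mathrm{He}_l$ be the monic Hermite polynomial of degree $l$. Then $\mathbb E[\eta_i^s\mathrm{He}_l(\eta_i)]$ is zero for $s<l$ and $l!$ for $s=l$. Consequently
$$\Xi_k=V^\alpha\,\Gamma^r\,\mathrm{He}_{|\alpha|}(\eta_i)/|\alpha|!$$
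has mean $Y^\alpha\Gamma^r$ over $\eta_i$. Redefine $\Xi_k=0$ if $S$ or $S^-$ violates the bound in Lemma 1(a). When neither does, $\phi\ge\sigma/(2N\rho)$.

*The estimator.* Let $\ell=\lceil\sqrt N\rceil$. Call a boundary $k$ *usable* if $\|\Theta^s\|\le N^{5a}$ for all $s\ge0$ with $k-\ell\le s<k$. The PS averages $\Xi_k$ over the usable boundaries.

In a stable run, at most $KN^{-2a}$ iterates exceed this threshold, and each spoils at most $\ell$ boundaries. So at least $K/(4T)$ boundaries are usable.

Let $\chi_k$ indicate that $k$ is usable, that $S^k$ satisfies Lemma 1(a), and that $\max_n\|\theta_n^k\|\le N^{6a}$. It is $\mathcal F_k$-measurable. In a stable run on the event of Lemma 1, every usable $k$ has $\chi_k=1$. Indeed, in (6) the initial term and the terms with $k-s\le\ell-2$ total at most $C\ell N^{5a}$. The remaining terms total at most $CKN^{3a}q^{(\ell-1)/(8T)}\le1$.

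*The error.* Let $\mathcal G$ be the event that the new $S$ satisfies Lemma 1(a). On $\{\chi_k=1\}$,
$$\mathbb E[\Xi_k\mid\mathcal F_k]=\bar m:=\mathbb E[Y^\alpha\Gamma^r1_{\mathcal G}],\qquad\mathbb E[\Xi_k^2\mid\mathcal F_k]\le N^{Cp}.$$
For the second bound, note that on $\mathcal G$ both $\|V\|$ and $\Gamma$ are at most $N^C(1+\sum_{s=k}^{k+2}\|\xi^s\|)$. It then follows from Gaussian moment bounds and $p\le N$.

The variable $\Xi_k$ is $\mathcal F_{k+2T}$-measurable. Hence $\sum_k\chi_k(\Xi_k-\bar m)$ is a sum of martingale differences, with second moment at most $KN^{Cp}$. There are at most $N^{Cp}$ triples $(i,\alpha,r)$. By Chebyshev's inequality, all these sums are at most $K^{3/4}$ in modulus, except with probability $N^{Cp}/\sqrt K=o(1)$.

Finally, $0\preceq\sum_nW_n(A_n+W_n)^{-1}W_n\preceq S$ gives $\|Y\|\le\Gamma$. Also $\mathbb E\Gamma^s\le N^{Cs}$ for $s\le2N$. By Cauchy–Schwarz, removing $1_{\mathcal G}$ changes $\bar m$ by at most $N^{Cp}e^{-c\sqrt N}$. The total error is at most
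$$4TK^{-1/4}+N^{Cp}e^{-c\sqrt N}\le K^{-1/5},$$
provided the constant in the lemma is large enough. ∎

### D. Proof of Lemma 3

Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d)$ have independent exponential entries of mean one. Put $B=A^{-1}$, $b=Be_i$, $u=B^{1/2}e_i$ and $J=B^{1/2}\Omega B^{1/2}$. At penalty $\tau$, one worker would contribute $\tau^2Z(\tau)$ to $Y$, where
$$Z(\tau)=\omega_i\Omega(A+\tau\Omega)^{-1}e_i=\omega_iA^{1/2}J(I+\tau J)^{-1}u.$$
With $\tau=\rho(1-\zeta)$ and $Q=\rho J(I+\rho J)^{-1}$, we have for $|\zeta|\le1$
$$Z(\tau)=\sum_{s\ge0}\zeta^sZ_s,\qquad Z_s=\rho^{-1}\omega_iA^{1/2}Q^{s+1}u.$$

*A dimension-free moment bound.* We claim that $\mathbb E\,u^\top J^pu\le p!$. For $p\ge1$,
$$\mathbb E\,u^\top J^pu=\sum_{l_1,\dots,l_p}\mathbb E[\omega_{l_1}\cdots\omega_{l_p}]\;b_{l_1}B_{l_1l_2}\cdots B_{l_{p-1}l_p}b_{l_p}.$$
Since $\mathbb E\omega^s=s!$, the expectation inside the sum counts the permutations $\pi$ of $[p]$ with $l_{\pi(s)}=l_s$ for all $s$.

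For fixed $\pi$, the indicator of this condition is $\mathbb E\prod_s\epsilon^{(s)}_{l_s}\epsilon^{(s)}_{l_{\pi(s)}}$, where the $\epsilon^{(s)}$ are independent uniform sign vectors. The contribution of $\pi$ is therefore $\mathbb E[b^\top D_1BD_2\cdots BD_pb]$ for certain diagonal sign matrices $D_s$. It is at most one, which proves the claim. In particular, $\mathbb E\,u^\top e^{J/2}u\le2$.

Put $\bar\rho=1+\rho$. For $x\ge0$, the inequality of arithmetic and geometric means gives
$$\Big(\frac{\rho x}{1+\rho x}\Big)^{2s}\le\exp\Big(-\frac{2s}{\bar\rho(1+x)}\Big)\le e^{(1+x)/2}e^{-2\sqrt{s/\bar\rho}}.$$
Hence $\mathbb E\|Q^su\|^2\le4e^{-2\sqrt{s/\bar\rho}}$. Since $\|Q^su\|\le1$, Hölder's inequality yields
$$(\mathbb E\|Z_s\|^j)^{1/j}\le Cj\,e^{-\sqrt{s/\bar\rho}/j}.\tag{15}$$

*Definition of $\Psi$.* By multilinearity and (15), the $j$-th cumulant tensor of $Z(\tau)$ is $\sum_s\zeta^sF_s(A)$ for $|\zeta|\le1$, where
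$$F_s(A)=\sum_{s_1+\dots+s_j=s}\operatorname{cum}(Z_{s_1},\dots,Z_{s_j}).$$
By the moment–cumulant formula, the Frobenius norm of each summand is at most $j^{2j}$ times the product of the bounds (15). Using $\sum_l\sqrt{s_l}\ge\sqrt s$ in half of the exponent and summing the other half,
$$\sum_{s>m}\|F_s(A)\|_F\le(Cj^5)^je^{-\sqrt{m/\bar\rho}/(2j)}\le\delta.\tag{16}$$

At $\zeta=1$ we have $Z(0)=\omega_i\Omega b$. Its cumulant tensor has entries $c_{l_1\dots l_j}b_{l_1}\cdots b_{l_j}$, where
$$c_{l_1\dots l_j}=\operatorname{cum}(\omega_i\omega_{l_1},\dots,\omega_i\omega_{l_j}).$$
The Leonov–Shiryaev formula [18] writes this number as a sum of products of joint cumulants of the $\omega$'s, over all partitions of the $2j$ factors that connect the $j$ pairs. Every such joint cumulant is nonnegative. The partition that groups the $j$ first factors and leaves the rest as singletons contributes $(j-1)!$. Thus $c_{l_1\dots l_j}\ge1$.

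Define $\Psi(A)$ by dividing $\sum_{s\le m}F_s(A)$ entrywise by these known numbers. Part (a) follows from (16).

For (b), replacing $(A,\Omega)$ by $(PAP^\top,P\Omega P^\top)$ replaces $Z$ by $PZ$ and preserves the law of $\Omega$. The divisors are invariant under permutations that fix $i$.

*Computing the sum.* Let $\mathcal C_r$ be the joint cumulant tensor of $j$ copies of $Y$ and $r$ copies of $\Gamma$. Reweight the channel law by $e^{x\Gamma}$, where
$$x=\frac1\rho-\frac1\tau=-\frac{\zeta}{\rho(1-\zeta)}.$$
Under the new law, the diagonal entries of the $W_n$ are independent exponentials of mean $\tau$.

Since $\|Y\|\le\Gamma$, the joint cumulant generating function of $(Y,\Gamma)$ is analytic near zero. For small $x$, the $j$-th cumulant of $Y$ under the new law is therefore $\sum_rx^r\mathcal C_r/r!$. Cumulants add over independent workers, so
$$\sum_n\sum_s\zeta^sF_s(A_n)=\sum_r\frac{(-\zeta)^r}{r!\,\rho^{2j+r}(1-\zeta)^{2j+r}}\,\mathcal C_r.$$
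Divide by $1-\zeta$ and take the coefficient of $\zeta^m$:
$$\sum_n\sum_{s\le m}F_s(A_n)=\sum_{r=0}^m\frac{(-1)^r}{r!\,\rho^{2j+r}}\binom{m+2j}{m-r}\mathcal C_r.\tag{17}$$

Put $p=m+j\le2m$. In our applications $p\le N$; in general we use $p^p\le K^{o(1)}$ only through this bound, so part (c) is to be read in the range $K\le\exp(N^{1/5})$ of Lemma 2, which forces it. Each entry of $\mathcal C_r$ is a sum of at most $p^p$ products of moments of total order at most $p$, with coefficients at most $p^p$. A moment of order $s$ is at most $N^{Cs}$.

Substituting the estimated moments into (17) therefore causes a Frobenius error of at most $N^{Cp}K^{-1/5}$. This is at most $\delta$ when $K\ge N^{Cm}$ with $C$ large enough. Entrywise division by $c_{l_1\dots l_j}\ge1$ does not increase the error, which proves (c). ∎
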